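# Dynamic Optimality for Learned Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index spends a little memory to reduce the number of probes into a sorted array. Known lower bounds on its query time fix an architecture, a local search routine and a query distribution. We remove all three restrictions. For $n$ keys drawn independently from a continuous distribution, we give one self-adjusting index with $O(S/\varepsilon)$ bits that is nearly optimal on every query sequence. Its expected number of probes is at most $1+\varepsilon$ times that of the best $S$-bit data structure for the sequence, plus $O(1)$ per query and a start-up term $O(S)$. The competitor may know the whole sequence, preprocess the keys and compute without limit. The factor $1/\varepsilon$ in space is necessary.

The main step is a lower bound for each individual sequence. It shows that no use of memory does much better than caching groups of binary digits of earlier answers.

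The same bound gives a formula for the space–probe tradeoff of static indexes under every query distribution. For smooth key distributions and polynomial space, the index does not need to be given the distribution.

## 1 Introduction

Point and range queries on an ordered attribute reduce to finding the rank of a value in a sorted array. A learned index [14] predicts this rank from a model of the data and corrects the prediction by probing the array. It is attractive when the model is far smaller than the array. The basic question is therefore how many probes a given amount of memory can save.

Croquevielle, Sokolovskii and Heinis [9] study this question for piecewise predictors followed by linear, exponential or binary search, with queries drawn from a fixed distribution. Their open directions include wider classes of index structures and dynamic workloads. These two are connected. A skewed workload rewards a model that is accurate in popular regions. Scans reward remembering recent positions, and a moving hot spot rewards retraining. It is natural to expect that each workload needs its own design.

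We show that one design suffices. We compare it with *every* data structure of a given size on *every* sequence of queries, over a fixed array of random keys. The comparison is tight in its leading constant.

The idea is as follows. An interpolation step reduces a rank error of $d$ to about $\sqrt d$. The digits of a rank thus fall into about $\log\log n$ groups, where group $j$ has about $2^j$ digits and takes one probe to recover. Nearby queries approximately share their high-order groups. An index can treat the groups as files of different sizes and keep some of them in a cache. Our lower bound shows that this caching problem captures essentially everything that memory can do.

Section 2 discusses earlier work and our contributions, and Section 3 fixes the model. Section 4 develops the lower bound, and Section 5 constructs the index. Section 6 treats static indexes, unknown distributions and running time. Section 7 concludes. The longer proofs are in the appendices.

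## 2 Related Work and Contributions

Write $\mathbf{rank}(q)$ for the number of keys that are at most $q$. A *probe* reads one cell of the sorted array. All logarithms are to base two.

With no index, interpolation search uses $\log\log n+O(1)$ expected probes on uniform keys, and Yao and Yao proved this optimal [16, 20]. Willard [19] obtained $O(\log\log n)$ probes for unknown regular densities. With linear space, learned indexes achieve $O(\log\log n)$ [22] and even $O(1)$ [10] expected time. Chen and Zhang [7] give a precise analysis of piecewise linear designs.

Lower bounds for learned indexes have been more restricted. Zeighami and Shahabi [23] bound the model size needed for a given prediction error, which does not by itself bound an adaptive search. The $\Omega(\log(n/K))$ bounds of [9] concern $K$-piece models with prescribed local searches. Alpay and Sarıoğlu [1] account for routing and allocate segments according to a fixed query distribution. Their theorem concerns a comparison-based architecture, and they note that it is not a bound on total space.

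Adaptation to a query sequence has mainly been studied for comparison structures. Examples are the dynamic optimality problem for search trees [8, 18], the unified bound [2] and multi-finger search [6]. In the tree problems the competitor is confined to moves in a tree. For a known query distribution, a variant of the PGM-index has entropy-bounded query time [11]. For random keys, finger search at distance $d$ takes $O(\log\log d)$ expected time [13]. To our knowledge, no earlier result compares an index with all structures of a given size on each query sequence.

Let $\mathrm{OPT}_S(\sigma)$ be the least expected number of probes with which any $S$-bit structure can answer the sequence $\sigma$ of $m$ queries. Our main result, Theorem 6, is an online index with $O(S/\varepsilon)$ bits and expected cost at most
$$(1+\varepsilon)\,\mathrm{OPT}_S(\sigma)+O(m+S)\qquad\text{for every }\sigma .$$
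Theorem 7 shows that the dependence on $\varepsilon$ is optimal. Theorem 8 determines the static tradeoff for every query distribution, up to $O(1)$ probes and a constant factor in space.

Several ingredients are borrowed. The conditional law of a probe is the starting point of [16, 20]. Taking a union bound over memory states goes back to Borodin and Cook [3]. Giving the online algorithm extra memory is the approach of Sleator and Tarjan [17]. Our eviction rule is a one-bit, second-chance version of GreedyDual-Size [4] and Landlord [21], and the clocks below play the role of Landlord's rent. The main new ingredient is Theorem 3, which makes this caching accounting valid against arbitrary data structures.

## 3 Preliminaries

### 3.1 Data and Workloads

The keys $X_1,\dots,X_n$, with $n\ge4$, are independent with a continuous CDF $F$. They are stored in increasing order in a read-only array $A$. A *workload* is any real sequence $\sigma=(q_1,\dots,q_m)$. As in [9], the queries are independent of the keys.

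Put $Y_i=nF(X_i)$ and $x_t=nF(q_t)$, and let $R(x)=|\{i:Y_i\le x\}|$. The $Y_i$ are uniform on $[0,n]$. Almost surely $\mathbf{rank}(q_t)=R(x_t)$, and $A[i]$ and the order statistic $Y_{(i)}$ determine each other. We work in these coordinates and say that a probe of cell $i$ *lands* at $Y_{(i)}$.

### 3.2 Computational Model

An *$S$-bit index* starts from a state in $\{0,1\}^S$ that may be any function of the keys. For each $t$ it has a procedure that receives $q_t$ and the current state. The procedure probes $A$ adaptively and outputs $\mathbf{rank}(q_t)$ and the next state.

These maps are arbitrary measurable maps. They may depend on $n$, on $F$ and on a random tape independent of the keys. Answers must be correct with probability one. The model covers any routing graph, predictor, retraining rule and local search over $A$ whose stored information fits in $S$ bits.

The *cost* of an index on $\sigma$ is its expected number of probes, over the keys and the tape. We define $\mathrm{OPT}_S(\sigma)$ as the infimum of this cost over all $S$-bit indexes, including those designed for $\sigma$ alone. An *online* index is fixed before $\sigma$ is chosen. A *static* index has one query procedure and never changes its state.

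We assume $S\ge\log n$ throughout. Implied constants are absolute unless stated otherwise.

### 3.3 Grids and Clocks

Let $J=\lceil\log\log n\rceil$ and $L=2^J$, so that $\log n\le L<2\log n$.

A *grid* is a sequence of nested partitions of $[0,n]$ into intervals, one for each *scale* $\ell=2,\dots,L$. The intervals of scale $\ell$ are called *blocks* and have length at most $2^\ell$. Blocks of different scales are regarded as distinct. For $1\le j\le J$, we call scale $2^j$ *level $j$*.

A block is *inner* if it contains neither $0$ nor $n$. Query $t$ is *exposed* at scale $\ell$ if its block of that scale is inner and $x_t$ is within $2^\ell/\ell^2$ of one of its ends. Set
$$\mathcal E=\sum_{t=1}^m\sum_{\ell=2}^L \mathbf 1\{t\text{ is exposed at scale }\ell\}\,\log\ell .$$
The *random grid* cuts scale $\ell$ at the points $\omega+2^\ell\mathbb Z$, where $\omega$ is uniform in $\{0,\dots,2^L-1\}$ and blocks are half-open. Exposure then has probability at most $2/\ell^2+2^{-\ell}$. Hence $\mathbb E_\omega[\mathcal E]=O(m)$.

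A *clock* is a sequence $0=\lambda_1\le\dots\le\lambda_m=\Lambda$ that does not depend on the keys. Define $\mathrm{gap}_\ell(t)=\lambda_t-\lambda_{t'}$, where $t'$ is the latest earlier query in the same block of scale $\ell$. If there is no such query, the gap is infinite. Finally, put
$$\theta_j=2^{2-j},\qquad \Psi=\sum_{t=1}^m\sum_{j=1}^J\min\Big\{1,\frac{\mathrm{gap}_{2^j}(t)}{\theta_j}\Big\}.$$

One can read the clock as the accumulated rent on one bit. Each term of $\Psi$ is then the cheaper of two options: make one probe, or pay rent on about $2^j$ bits since the last nearby query.

## 4 General Framework for Lower Bounds

We show that every index pays about $\Psi$ in probes and rent together, for every clock. The argument has three parts:

- **(a)** We split $\Psi$ into demands, each of which requires a probe in some block within some time window.
- **(b)** We show that the first probe in a block rarely lands very close to an upcoming query. Memory raises the number of exceptions by only $O(S)$, over all scales together.
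- **(c)** Apart from these exceptions, one probe meets about one unit of demand.

Fix a workload, a grid and a clock. Let $\ell_0$ be a sufficiently large absolute constant.

### 4.1 From Workloads to Demands

Let $w_\ell=\log\frac{\ell}{\ell-1}$. A *demand* is a triple $(t,\ell,u)$ with $2\le\ell\le L$ and
$$\lambda_t-\min\{w_\ell,\mathrm{gap}_\ell(t)\}\le u<\lambda_t .$$
Its block $b$ is the block of scale $\ell$ containing $x_t$. Then $t$ is the first query in $b$ with clock value above $u$, so the pair $(u,b)$ determines the demand. Note that $u\in[-1,\Lambda)$.

We measure sets of demands by summing over $t$ and $\ell$ and integrating over $u$. The weights $w_\ell$ with $2^{j-1}<\ell\le2^j$ sum to one, and each is at most $\theta_j$. For these scales, $\mathrm{gap}_\ell(t)\ge\mathrm{gap}_{2^j}(t)$. The total measure $W$ of the demands therefore satisfies
$$W=\sum_{t,\ell}\min\{w_\ell,\mathrm{gap}_\ell(t)\}\ \ge\ \Psi. \tag{1}$$

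Write $a\ll\ell$ if $a\ge\ell_0$ and $\ell>2a+\sqrt a$. For each $u$ we single out three kinds of blocks, none of which depends on the keys.

- A block $b$ is *active* if there is a demand $(u,b)$.
- A block of scale $a\ge\ell_0$ is a *target* if it contains a query with clock value in $(u,u+2w_a]$.
- A block of scale $\ell$ is *crowded* if, for some $a\ll\ell$, it contains more than $2^{(\ell-2a)/4}$ targets of scale $a$.

Let $N_\ell(u)$ and $N'_\ell(u)$ count the active blocks and the targets of scale $\ell$. Summing over queries gives
$$\int N_\ell(u)\,du\le mw_\ell,\qquad \int N'_\ell(u)\,du\le2mw_\ell. \tag{2}$$

### 4.2 Controlling the Randomness: Where a Probe Can Land

Consider a deterministic index. Its *run from $u$ with state $s$* executes the queries with $\lambda_t>u$, starting from state $s$. The *actual run* from $u$ uses the state that the index really has at that point. A block is *untouched* if no probe of the run has yet landed in it.

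Suppose the run is about to probe a new cell $i$. Let $i_-<i<i_+$ be the nearest cells it has already probed, and let $y_-$ and $y_+$ be their values. Here cells $0$ and $n+1$ count as probed, with values $0$ and $n$.

Let $b$ be an untouched block of scale $\ell$. A point $y\in b\cap(y_-,y_+)$ is *regular for $b$* if it is at distance at least $\rho_\ell=2^\ell/(2\ell^2)$ from both ends of $b$, and
$$i-i_--1\le16(y-y_-),\qquad i_+-i-1\le16(y_+-y).$$

**Lemma 1 (One probe).** *Fix $s$ and condition on the run so far. Let $\varphi$ be the density of the landing point of the next new probe. Let $b$ be an untouched block of scale $\ell\ge\ell_0$, and put $\pi_b=\int_b\varphi$. Then $\varphi(y)\le C\ell\,2^{-\ell/2}\pi_b$ at every point $y$ that is regular for $b$. The constant $C$ is absolute and does not depend on $\ell_0$.*

Let $b$ be a block of scale $\ell$ that is active and not crowded at $u$. A probe *shortcuts* $b$ if it is the first probe of the run to land in $b$, and its landing point is regular for $b$ and lies in a target of some scale $a\ll\ell$.

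**Lemma 2 (Memory buys few shortcuts).** *Let $Z(u)$ be the number of blocks shortcut in the actual run from $u$. Then*
$$\mathbb E[Z(u)]\le8S+12\sum_\ell N_\ell(u)/\ell^2 .$$

Both lemmas are proved in Appendix A. The term $8S$ occurs once for all scales together. This is what lets us match the competitor's space up to a constant factor.

### 4.3 Lower Bounds on the Number of Probes

Without shortcuts, one probe meets demands only at scales between some $a$ and about $2a$. These scales have total weight about one. Appendix B turns this observation into the following bound.

**Theorem 3 (Lower bound for every workload).** *For every workload $\sigma$, every grid and every clock,*
$$\mathrm{OPT}_S(\sigma)\ \ge\ \Psi-12S(\Lambda+1)-\mathcal E-O(m).$$

All the lower bounds below follow from this theorem by choosing a clock.

## 5 A Dynamically Optimal Index

### 5.1 Searching with Hints

Put $d_j=4^j2^{2^j}$ and $P_j=4d_{j+1}+1$. A *hint* at level $j$ is a residue modulo $P_j$, so it takes $O(2^j)$ bits. It is *genuine* for a query $x$ if it equals $R(x')\bmod P_j$ for some $x'$ with $|x'-x|\le2^{2^j}$.

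The search maintains an estimate $r$ of $R(x)$, initially $0$. For $j=J,\dots,1$ it performs one of two steps.

- **With a hint at level $j$:** replace $r$ by the nearest integer congruent to the hint.
- **Without a hint:** read $y=Y_{(r)}$, where $Y_{(0)}=0$. Add $\lfloor x-y\rfloor$ to $r$, truncating this increment to $[-2d_{j+1},2d_{j+1}]$.

After each step, $r$ is projected onto $\{0,\dots,n\}$. Finally, exponential search from $r$ finds the exact rank. The answer is therefore always correct, and a query never takes more than $O(\log n)$ probes.

**Lemma 4 (Cost of a search).** *Suppose that, for each $j$, the probability of receiving a level-$j$ hint that is not genuine is $O(4^{-j})$. Then the expected number of probes is at most the expected number of levels without a hint, plus $O(1)$.*

### 5.2 Caching the Hints

The index has an integer parameter $M\ge\log n$. It draws a random grid and numbers the blocks of each level consecutively. Block number $k$ of level $j$ has the *fingerprint*
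$$h_j(k)=((a_1k+a_0)\bmod p)\bmod(M4^j).$$
Here $p=O(n)$ is a prime exceeding all block numbers, and $a_1\ne0$ and $a_0$ are random residues modulo $p$. Two distinct blocks of level $j$ collide with probability at most $1/(M4^j)$ [5].

The cache starts empty and holds at most one entry for each level and fingerprint. An entry consists of a hint and a mark bit. An entry of level $j$ has *size* $2^j$. A query is processed as follows.

1. Search, using the hints stored under the fingerprints of the query's $J$ blocks.
2. For each $j$, write the answer modulo $P_j$ under that fingerprint, and mark the entry.
3. While the total size exceeds $M$, perform a *tick*.

A tick increments a counter modulo $L$ and then *sweeps* each level $j$ for which $2^{J-j}$ divides the counter. A sweep deletes the unmarked entries of the level and unmarks the others.

Define a clock by letting $\lambda_t$ be $4/L$ times the number of ticks before query $t$. Level $j$ is then swept once every $\theta_j$ clock units. Evictions never depend on the values of the hints, so this clock does not depend on the keys.

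**Lemma 5 (Properties of the cache).**

- **(a)** *The index stores $O(M)$ bits between queries, including its random choices.*
- **(b)** *Each query receives a non-genuine hint at level $j$ with probability at most $4^{1-j}$.*
- **(c)** *At most $\Psi$ pairs $(t,j)$ receive no hint.*
- **(d)** *$M\Lambda\le8\Psi$.*

Lemmas 4 and 5 are proved in Appendix C.

### 5.3 The Competitive Ratio

**Theorem 6 (Dynamic optimality).** *Let $F$ be continuous, $S\ge\log n$ and $0<\varepsilon\le1$. There is an online index with $O(S/\varepsilon)$ bits and no preprocessing whose cost on every workload $\sigma$ of length $m$ is at most*
$$(1+\varepsilon)\,\mathrm{OPT}_S(\sigma)+O(m+S).$$

*Proof.* Take $M=\lceil192S/\varepsilon\rceil$. By Lemmas 4 and 5, the cost of the index is at most $\mathbb E[\Psi]+O(m)$.

Fix the grid and the hash functions, and apply Theorem 3 to the index's own clock. By Lemma 5(d), $12S\Lambda\le\varepsilon\Psi/2$. Therefore
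$$(1-\varepsilon/2)\Psi\le\mathrm{OPT}_S(\sigma)+12S+\mathcal E+O(m).$$
Take expectations, and use $\mathbb E[\mathcal E]=O(m)$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

Lemma 4 with no hints gives $\mathrm{OPT}_S(\sigma)\le(J+O(1))m$. Taking $\varepsilon=1/J$ thus gives an index with $O(S\log\log n)$ bits and cost $\mathrm{OPT}_S(\sigma)+O(m+S)$.

The extra space cannot be avoided.

**Theorem 7 (The space overhead is necessary).** *There is an absolute constant $c>0$ with the following property. Let $F$ be continuous and $\log^3n\le S\le M\le n^{1/4}$. For every online $M$-bit index, there are arbitrarily long workloads $\sigma$ on which its cost is at least*
$$\mathrm{OPT}_S(\sigma)+\Big(c\,\frac SM\log\log n-O(1)\Big)m .$$

For fixed $\varepsilon$ and large $n$, the guarantee of Theorem 6 therefore requires $M=\Omega(S/\varepsilon)$ in this range. The proof is in Appendix D.

## 6 Static Indexes, Unknown Distributions and Running Time

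### 6.1 The Static Tradeoff for Every Query Distribution

Let $T_S(\mu)$ be the optimal expected number of probes of a static $S$-bit index on a query drawn from $\mu$. For a block $b$, write $\mu(b)$ for the probability that $nF(q)\in b$. Define
$$V_S(\mu)=\mathbb E_\omega\,\min\Big\{\sum_b\mu(b)(1-z_b)\ :\ 0\le z_b\le1,\ \sum_b2^{j(b)}z_b\le S\Big\}.$$
The sums run over the blocks of levels $1,\dots,J$ of the random grid, and $j(b)$ is the level of $b$. The minimum is a fractional knapsack problem. It is solved by taking blocks in decreasing order of $\mu(b)/2^{j(b)}$.

**Theorem 8 (Static tradeoff).** *There is an absolute constant $C$ such that, for every continuous $F$, every $\mu$ and every $S\ge\log n$,*
$$V_{144S}(\mu)-O(1)\le T_S(\mu)\le V_{S/C}(\mu)+O(1).$$

Table 1 gives three examples. The theorem and the table are proved in Appendix D.

**Table 1.** Optimal probes per query, up to an additive constant. Here $S\ge\log n$, $k\le\sqrt n$ and $2\le g\le n^{1/4}$. Positions and strides are measured in the coordinate $nF(q)$.

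| Workload | Indexes | Range | Probes |
|---|---|---|---|
| Queries drawn from $F$ | static | $S\le n/2$ | $\log\log(n/S)$ |
| Uniform on $k$ equally spaced values | static | $k\le S\le k\log n$ | $\log\frac{k\log n}{S}$ |
| $k$ interleaved scans of stride $g$ | all | $k\log g\le S\le k\log n$ | $\log\log g+\log\frac{k\log n}{S}$ |

In the last two rows, multiplying the memory by $2^i$ saves $i\pm O(1)$ probes per query.

### 6.2 Learning the Distribution

So far both sides are given $F$. For smooth densities and polynomial space, the online index can do without it, while the competitor keeps it.

**Proposition 9.** *Fix $\alpha>0$ and $\kappa\ge1$. Suppose that $F$ has a $\kappa$-Lipschitz density on $[0,1]$ with values in $[1/\kappa,\kappa]$, and that $S\ge n^\alpha$. Then Theorem 6 holds for an index that is not given $F$ and instead makes one preprocessing pass over the keys. The additive term now has a constant depending on $\alpha$ and $\kappa$.*

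### 6.3 From Probes to Running Time

The index of Section 5 consults all $J$ levels of its cache on every query. If its space is measured in words rather than bits, its entire running time can be made competitive.

**Proposition 10.** *Consider a RAM with unit-cost arithmetic, floor and evaluation of $F$. There is an online index with $O(S)$ words of $O(\log n)$ bits whose expected total running time on every workload $\sigma$ is $O(\mathrm{OPT}_S(\sigma)+m+S)$.*

Both propositions are proved in Appendix E.

## 7 Discussion and Conclusions

For independent keys, searching with bounded memory is essentially a caching problem. Once the distribution is modelled, no architecture or retraining policy can substantially outperform a somewhat larger cache of rank residues, on any query sequence.

The result also differs from the usual design principle. Minimizing prediction error spends memory on the leading digits of a rank. These are the digits that a probe recovers most cheaply. On skewed workloads it is better to store the trailing digits and recompute the leading ones.

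Our model has limits. The keys occupy one fixed sorted array, and the queries are independent of them. The optimal cost is at most $\log\log n+O(1)$ per query and our constants are not optimized, so the results are asymptotic.

Three questions remain open. The first is whether a similar theorem holds under insertions. The second is whether it holds for dependent keys. The third is whether the running time of Proposition 10 can be achieved with $O(S)$ bits.

## A Proofs from Section 4.2

**Proof of Lemma 1.** Since $s$ is fixed, each probed cell is a function of the values read before it. Conditioning on the run therefore amounts to conditioning on the values of the probed order statistics. The keys between cells $i_-$ and $i_+$ are then sorted independent uniform points of $(y_-,y_+)$. On this interval,
$$\varphi(y)\propto(y-y_-)^{k_-}(y_+-y)^{k_+},\qquad k_-=i-i_--1,\quad k_+=i_+-i-1.$$

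Let $y$ be regular for $b$, and write $\rho=\rho_\ell\ge2$. Neither $y_-$ nor $y_+$ lies in the interior of $b$, so both are at distance at least $\rho$ from $y$. We use $1-v\ge e^{-2v}$ for $0\le v\le1/2$. For $0\le z\le\sqrt\rho$, regularity gives
$$\frac{\varphi(y+z)\varphi(y-z)}{\varphi(y)^2}=\Big(1-\frac{z^2}{(y-y_-)^2}\Big)^{k_-}\Big(1-\frac{z^2}{(y_+-y)^2}\Big)^{k_+}\ge e^{-64z^2/\rho}\ge e^{-64}.$$
Hence $\varphi(y+z)+\varphi(y-z)\ge2e^{-32}\varphi(y)$. The points $y\pm z$ lie in $b$, so integrating over $z$ gives $\pi_b\ge2e^{-32}\sqrt\rho\,\varphi(y)$. ∎

**Proof of Lemma 2.** First fix a state $s$. A repeated probe is never the first to land in a block, so we consider only the at most $n$ probes of new cells.

For such a probe $p$, let $Z_p$ be the number of blocks it shortcuts. Let $G_p$ be the sum of $\ell(b)^{-2}$ over the active blocks $b$ in which it is the first to land, where $\ell(b)$ is the scale of $b$. Then $G_p\le1$ and
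$$\sum_pG_p\le\Gamma:=\sum_\ell N_\ell(u)/\ell^2 .$$

Suppose $Z_p>0$. Let $\ell$ be the largest scale that $p$ shortcuts, and let $a$ be the smallest scale of a target containing its landing point. Then $a\ll\ell$, and every scale that $p$ shortcuts lies in $(2a,\ell]$. So $Z_p\le\eta$, where $\eta=\ell-2a$.

In an uncrowded block of scale $\ell$, the targets of scale $a$ have total length at most $2^{\eta/4}2^a$. We sum over the untouched, active, uncrowded blocks $b$, writing $\ell=\ell(b)$. Lemma 1 gives
$$\mathbb E\big[2^{Z_p/8}-1\mid\text{past}\big]\le\sum_b\sum_{a\ll\ell}2^{\eta/8}\cdot2^{\eta/4+a}\cdot C\ell2^{-\ell/2}\pi_b=\sum_b\pi_b\,C\ell\sum_{a\ll\ell}2^{-\eta/8}.$$

If $a\ll\ell$, then $a<\eta^2$, so $\eta\ge\sqrt{\ell/3}$. Also $\ell>2\ell_0$. For large $\ell_0$, the right side is therefore at most
$$\sum_b\frac{\pi_b}{2\ell(b)^2}\le\tfrac12\,\mathbb E[G_p\mid\text{past}].$$
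Since $0\le G_p\le1$, we have
$$2^{Z_p/8}e^{-G_p}\le1-G_p/2+(2^{Z_p/8}-1).$$
The left side thus has conditional expectation at most one. Multiplying over the probes shows that the total number $Z_s$ of shortcut blocks satisfies $\mathbb E[2^{Z_s/8}]\le e^\Gamma$.

The actual state is one of $2^S$ possibilities, so
$$\mathbb E\big[2^{Z(u)/8}\big]\le\sum_s\mathbb E\big[2^{Z_s/8}\big]\le2^Se^\Gamma.$$
Jensen's inequality gives $\mathbb E[Z(u)]\le8S+8\Gamma\log e\le8S+12\Gamma$. ∎

## B Proof of Theorem 3

By conditioning on the tape, it suffices to treat a deterministic index. At the end of each query we add a probe of the cell given by its answer, unless the answer is $0$. This adds at most $m$ probes. We bound $W$ in four steps.

**Step 1: Discarding demands.** For an integer $k\ge2$, call the pair $(t,k)$ *bad* if one of the following holds:

1. $k\le L$ and query $t$ is exposed at scale $k$.
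2. More than $2^{k+2}$ keys lie within $2^k$ of $x_t$.
3. The interval $[x_t-2^k/k^2,x_t]$ lies in $[0,n]$ and contains no key.

The second event has probability at most $2^{-k-1}$, by Chebyshev's inequality. The third has probability at most $\exp(-2^k/k^2)$.

We discard a demand $(t,\ell,u)$ with block $b$ in each of the following cases.

- *The scale $\ell$ is below $\ell_0$.* These demands have measure $O(m)$.
- *The block $b$ is not inner.* There are at most $2L$ such blocks, so the measure is at most $2L(\Lambda+1)$.
- *The pair $(t,k)$ is bad for some $k\ge\ell$.* One bad pair removes measure at most $\sum_{\ell\le k}w_\ell=\log k$. The expected total is at most $\mathcal E+O(m)$.
- *The block $b$ is crowded at $u$.* There are at most $\sum_aN'_a(u)\sum_{\eta>\sqrt a}2^{-\eta/4}$ crowded blocks at $u$. By (2), the integral of this count is $O(m)$.

**Step 2: Charging demands to probes.** Let $(t,\ell,u)$ be a remaining demand, with block $b$. The block is inner and $(t,\ell)$ is not bad. So the predecessor of $x_t$ lies in $b$, and the added probe of query $t$ lands there.

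Charge the demand to the first probe that lands in $b$ in the actual run from $u$. If this probe is made at clock value $v$, then
$$u<v\le\lambda_t\le u+w_\ell. \tag{3}$$
A probe lands in only one block of each scale. It therefore receives measure at most $w_\ell$ from scale $\ell$.

For a probe $p$ that receives a charge, let $a(p)$ be the smallest scale charged to it. Call a demand of scale $\ell$ charged to $p$ *high* if $a(p)\ll\ell$, and *low* otherwise.

**Step 3: High demands are shortcuts.** Let $(u,b)$ be a high demand of scale $\ell$ charged to $p$. Suppose $p$ lands at $y$ and is made at clock value $v$. Put $a=a(p)$, and let $(t',a,u')$ be a demand charged to $p$.

Applying (3) to both demands gives
$$u<v\le\lambda_{t'}<v+w_a\le u+2w_a .$$
So the block of scale $a$ that contains $y$ and $x_{t'}$ is a target at $u$.

We check that $y$ is regular for $b$. The demand $(t',a,u')$ was not discarded, so no pair $(t',k)$ with $k\ge a$ is bad. In particular, $x_{t'}$ is more than $2\rho_\ell$ from both ends of the inner block $b$. Also $|y-x_{t'}|\le2^a\le2^{\ell/2}\le\rho_\ell$. Thus $y$ is at least $\rho_\ell$ from both ends.

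Put $z=y-y_-$. Since $b$ was untouched, $z\ge\rho_\ell\ge2^a$. All keys between $y_-$ and $y$ lie within $2z$ of $x_{t'}$. Choose $k$ with $2^{k-1}<2z\le2^k$. Then $k>a$, so there are at most $2^{k+2}<16z$ such keys. The same argument applies to $y_+$.

The block $b$ is active and not crowded, so $p$ shortcuts it. By Lemma 2 and (2), the high demands have expected measure at most
$$\int_{-1}^\Lambda\mathbb E[Z(u)]\,du\le8S(\Lambda+1)+O(m).$$

**Step 4: Low demands.** A probe with $a(p)=a$ receives low demands of measure at most
$$\sum_{a\le\ell\le2a+\sqrt a}w_\ell\le\log\frac{2a+\sqrt a}{a-1}=1+O(a^{-1/2}).$$

Consider the probes with $2^i\le a(p)<2^{i+1}$. Their low demands have scales in $[2^i,2^{i+3}]$, and all demands of these scales have total measure at most $4m$. So at most $4m$ of these probes receive more than one unit of low demand. Their combined excess over one unit each is $O(m2^{-i/2})$. Summing over $i$, the low demands have measure at most the number of probes plus $O(m)$.

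Adding the discarded, high and low demands and taking expectations gives
$$W\le\text{cost}+(8S+2L)(\Lambda+1)+\mathcal E+O(m).$$
The theorem follows from (1) and $2L\le4S$. ∎

## C Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** For $y\in[0,n]$, let $\Delta(y)=R(y)-R(x)-(y-x)$. We first show that
$$\mathbb P\Big(\sup_{|y-x|\le D}|\Delta(y)|>z\Big)=O(D/z^2). \tag{4}$$

Consider the part of this range on one side of $x$. Suppose it has length $D'\le D$ and contains $N$ keys. On this part, $|\Delta|\le|N-D'|+N\delta_N$, where $\delta_N$ is the uniform distance between the empirical CDF of these keys and the uniform CDF on the part.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that $\mathbb P(\delta_N>v\mid N)\le2e^{-2Nv^2}$. It gives $\mathbb E[N^2\delta_N^2]\le\mathbb E[N]=D'$. Also $\mathrm{Var}(N)\le D'$. Markov's inequality applied to the squares proves (4).

Let $\mathcal G_j$ be the event that both of the following hold:

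- $|\Delta(y)|\le d_j/2$ whenever $|y-x|\le2d_{j+1}$.
- At most $d_j$ keys lie within $2^{2^j}$ of $x$.

We have $d_{j+1}/d_j^2=4^{1-j}$. By (4) and Markov's inequality, $\mathcal G_j$ fails with probability $O(4^{-j})$. Say that level $j$ *fails* if $\mathcal G_j$ fails or the level receives a non-genuine hint.

Suppose that level $j$ does not fail and that $|r-R(x)|\le d_{j+1}$ before its step. We claim that the error afterwards is at most $d_j$. The projection onto $\{0,\dots,n\}$ cannot increase the error, so we ignore it.

With a hint from $x'$, we have $|R(x')-R(x)|\le d_j$. Hence $|R(x')-r|\le2d_{j+1}<P_j/2$, and the step returns $R(x')$.

Without a hint, the value $y$ that is read satisfies $R(y)=r$. If $|y-x|>2d_{j+1}$, then monotonicity of $R$ and $\mathcal G_j$ would give $|r-R(x)|\ge2d_{j+1}-d_j/2>d_{j+1}$. So $|y-x|\le2d_{j+1}$, and
$$|r+(x-y)-R(x)|=|\Delta(y)|\le d_j/2 .$$
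Any increment within $d_j/2$ of $x-y$ therefore proves the claim. Truncation only brings an increment closer to $x-y$.

The initial error is at most $n\le d_{J+1}$. If no level fails, the final exponential search takes $O(1)$ probes. Otherwise let $k$ be the highest level that fails. The error before its step is at most $d_{k+1}$, and step $j$ moves $r$ by at most $2d_{j+1}$. The final error is thus $O(d_{k+1})$, and exponential search takes $O(2^k)$ probes. Its expected cost is
$$O(1)+\sum_kO(4^{-k}2^k)=O(1).$$
Each level without a hint adds at most one probe. ∎

**Proof of Lemma 5.** (a) The shift, the hash coefficients and the counter take $O(\log n)$ bits. To count the cache contents of total size at most $M$, give each possible content the weight $8^{M-\text{size}}$. Their number is then at most
$$8^M\prod_j\big(1+2P_j8^{-2^j}\big)^{M4^j}\le8^M\exp\Big(O(M)\sum_j16^j2^{-2^j}\Big)=2^{O(M)} .$$

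(b) Fix the grid and a query, and let $b$ be its block of level $j$. List the other previously queried blocks of that level as $b_1,b_2,\dots$, most recent first. This list does not depend on the hash function.

An entry is present exactly when at most one sweep of its level has occurred since it was last written. A non-genuine hint was last written by some $b_i$ that collides with $b$. The fingerprints of $b_1,\dots,b_i$ are then all present, and the cache has at most $M$ entries.

There are two cases. If $i\le2M$, then $b$ collides with one of the first $2M$ blocks of the list. This has probability at most $2\cdot4^{-j}$. If $i>2M$, the first $2M$ blocks have at most $M$ distinct fingerprints, so they form at least $M$ colliding pairs. The expected number of such pairs is at most $2M4^{-j}$, so this also has probability at most $2\cdot4^{-j}$.

(c) Suppose $(t,j)$ receives no hint. Then either its block is new, or level $j$ has been swept twice since the previous query in the block. In both cases $\mathrm{gap}_{2^j}(t)\ge\theta_j$, so the pair contributes $1$ to $\Psi$.

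(d) Every tick begins with total size above $M$. The level-$j$ entry written by query $t$ is deleted within $2\theta_j$ clock units. It is also overwritten no later than the next query $t^+$ in its block. Put $\lambda_{t^+}=\infty$ if there is no such query. Then
$$M\Lambda\le\sum_{t,j}2^j\min\{2\theta_j,\lambda_{t^+}-\lambda_t\}\le8\sum_{t,j}\min\Big\{1,\frac{\lambda_{t^+}-\lambda_t}{\theta_j}\Big\}=8\Psi .$$
The last equality holds because each queried block has one first query and one last query. ∎

## D Proofs of Theorems 8 and 7 and of Table 1

**Proof of Theorem 8.** For the upper bound, fix a shift whose knapsack value is at most the average. An optimal solution has at most one fractional coordinate. Rounding it down increases the objective by at most one.

For each selected block, store the hint of one fixed point of the block. The selection does not depend on the keys, so it needs no storage. For capacity $S/C$ with $C$ large enough, the hints fit in $S$ bits. Lemma 4 gives the upper bound.

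For the lower bound, we run a static index on a workload that spreads out the visits to every block. We use the golden ratio schedule [12]. Let $\phi=(1+\sqrt5)/2$, let $k\ge1$ be an integer, and let $i$ be the integer nearest to $k\phi$. Then
$$1\le|i^2-ik-k^2|=|i-k\phi|\,|i-k\phi+k\sqrt5|\le3k\,|i-k\phi| .$$

Let $\xi$ be uniform on $[0,1]$. Let $q_t$ be the quantile of $\mu$ at the fractional part of $\xi+t\phi$, so that each $q_t$ has law $\mu$. The quantile arguments leading to a block $b$ form an interval of length $\mu(b)$. By the inequality above, two visits to $b$ are at least $1/(3\mu(b))$ queries apart.

Fix a shift and a number $\tau\ge0$, and take the clock $\lambda_t=12\tau(t-1)$. A visit to $b$ contributes at least $\min\{1,2^{j(b)}\tau/\mu(b)\}$ to $\Psi$. Apply Theorem 3, average over $\xi$, divide by $m$ and let $m\to\infty$. This gives
$$T_S(\mu)\ge\sum_b\min\{\mu(b),2^{j(b)}\tau\}-144S\tau-\mathcal E_\mu-O(1), \tag{5}$$
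where $\mathcal E_\mu$ is the expected contribution of one query to $\mathcal E$.

By linear programming duality, the maximum over $\tau$ of the first two terms is the knapsack value for capacity $144S$. Averaging over the shift completes the proof, since $\mathbb E_\omega[\mathcal E_\mu]=O(1)$. ∎

**Proof of Theorem 7.** We may assume that $n$ is large. Put $H=J-2$ and $\delta=c_1S/M$, where $c_1>0$ is a small absolute constant. Let $N$ be the least multiple of $2^H$ that is at least $1152M/(\delta H)$. The assumed range of $S$ and $M$ gives
$$N=O\big(M/(\delta H)\big),\qquad N\le\sqrt n/4,\qquad \delta^2N/2^H\ge\log n .$$

**Step 1: The workload.** Let $\mu$ be uniform on the points
$$x=1+\sum_{j=1}^H\beta_j\,2^{2^j+1},\qquad\beta_1,\dots,\beta_{H-1}\in\{0,1\},\quad \beta_H\in\{0,\dots,N/2^H-1\} .$$
They lie in $(0,n)$ because $2^{2^H}<\sqrt n$.

A *cluster* of level $j\le H$ consists of the points with given values of $\beta_j,\dots,\beta_H$. It has mass $2^j/N$ and diameter at most $2^{2^j}$. Distinct clusters of level $j$ are at least $2^{2^j}$ apart. Draw the $m$ queries independently from $\mu$.

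**Step 2: The online cost.** Conditioned on the earlier queries, the online index acts as a static $M$-bit index for the next query. Every block of level $j\le H$ has mass at most $2^j/N$. Hence
$$V_{144M}(\mu)\ge H-144M/N\ge H-\delta H/8 .$$
By Theorem 8, the expected online cost per query is at least $H-\delta H/8-O(1)$.

**Step 3: The offline cost.** Let $m_j=\lfloor\delta N/2^j\rfloor$. Call $(t,j)$ a *repeat* if one of the preceding $m_j$ queries lies in the same cluster of level $j$. Given the earlier queries, a repeat has probability at most $\delta$. For $t>N$, its unconditional probability is at least $1-e^{-\delta/2}\ge\delta/4$.

An index designed for $\sigma$ keeps a genuine hint for each repeat, from the previous visit to the cluster until time $t$. The level-$j$ hints held at any moment belong to repeats among the next $m_j$ queries. Their number is stochastically dominated by $\mathrm{Bin}(m_j,\delta)$. By the Chernoff bound, it exceeds $6\delta^2N/2^j$ with probability at most $2^{-6\delta^2N/2^j}\le n^{-6}$.

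Omit every hint that would be held while its level exceeds this limit. This affects a given pair $(t,j)$ with probability at most $n^{-5}$. The remaining hints take $O(H\delta^2N)=O(\delta M)$ bits, which is at most $S$ for small $c_1$. Their identities are determined by $\sigma$ and need no storage.

By Lemma 4, for all large $m$,
$$\mathbb E_\sigma[\mathrm{OPT}_S(\sigma)]\le(H-\delta H/4+O(1))\,m .$$
The expected difference between the two costs is at least $(\delta H/8-O(1))m$. Some workload attains this difference. ∎

**Proof of Table 1.** *Queries drawn from $F$.* In (5) with $\tau=1/S$, each level with $2^{2^j}\le n/S$ contributes one. For the upper bound, select all levels with $2\log(n/S)+C'\le2^j\le\log n$. Such a level has at most $3S\,2^{-2^{j-1}}$ blocks. For a large constant $C'$, the total size is at most $S/C$.

*Equally spaced values.* All but $O(1)$ levels have $k$ blocks of mass $1/k$. A knapsack of capacity $\Theta(S)$ covers $\log(S/k)\pm O(1)$ of these levels.

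*Scans.* Cursor $i$ starts at $1+(i-1)n/k$. The cursors advance in turn by $g$, for $\lfloor n/(2kg)\rfloor$ rounds. Thus $m=\Omega(n^{3/4})$ and $S=O(m)$.

Apply Theorem 3 with the random grid and $\lambda_t=4(t-1)/S$. A level contributes one per query if $2^j\le\log g$, because each query then has its own block. It also contributes one if $S/k\le2^j\le\log(\sqrt n/2)$, because visits to a block are then at least $k$ queries apart. This gives the lower bound.

For the upper bound, each cursor keeps the hints of its last answer at the levels with $\log g\le2^j\le S/(Ck)$. These hints are genuine and fit in $S$ bits. Lemma 4 applies, and the first round costs $O(kJ)=O(m)$. ∎

## E Proofs of Propositions 9 and 10

**Proof of Proposition 9.** Constants in this proof may depend on $\alpha$ and $\kappa$. We may assume that $n$ is large and that all queries lie in $[0,1]$.

Draw the random grid in the coordinate $\kappa nq$, which the index can compute. In the coordinate $nF(q)$, blocks of scale $\ell$ have length at most $2^\ell$. Exposure has probability at most $2\kappa^2/\ell^2+2^{-\ell}$. Theorem 3 and Lemma 5 therefore apply as before. It remains to search without evaluating $F$.

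Let $K=\lfloor n^{\min\{\alpha/2,\,1/4\}}\rfloor$. Store the numbers of keys in $K$ equal cells of $[0,1]$, using at most $S$ bits. For a query $q$, let $\hat s$ be $K$ times the count of its cell, and let $f$ be the density of $F$. With probability $1-n^{-\Omega(1)}$, both of the following hold:
$$\hat s=nf(q)\,(1+O(1/K)),\qquad|\Delta(y)|\le(|y-x|+K)^{2/3}\ \text{ for all }y .$$
The first follows from Chebyshev's inequality and the Lipschitz condition. The second follows from (4) with $D=K,2K,4K,\dots$. A query never costs more than $O(\log n)$ probes, so the exceptional event contributes $O(1)$ in expectation.

Put $A[0]=0$ and $y=nF(A[r])$. Whenever $|y-x|=O(n/K)$, the Lipschitz condition gives
$$\hat s\,(q-A[r])=(x-y)(1+O(1/K)). \tag{6}$$

Start with $r$ equal to the number of keys in the cells before that of $q$. The error is $O(n/K)$. Now repeatedly add $\lfloor\hat s(q-A[r])\rfloor$ to $r$ and project onto $\{0,\dots,n\}$. If the error is $d$, then $|y-x|=O(d+K)$. By (6), the next error is $O((d+K)K^{-1/3})$. After a constant number of probes, the error is at most $K$.

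Let $j^*$ be the least level with $d_{j^*+1}\ge K$, so that $d_{j^*}<K$. Run the steps $j^*,\dots,1$ of Section 5.1, using the left side of (6) in place of $x-y$. At these levels, the proof of Lemma 4 uses only points with $|y-x|\le2d_{j+1}\le2K^2=O(n/K)$, so (6) applies. The substitution changes the increment by
$$O(d_{j+1}/K)=O(4^{-j^*}d_j),$$
which is at most $d_j/4$ for large $n$. The increment thus stays within $d_j/2$ of $x-y$, as that proof requires. Hence Lemma 4, and with it Theorem 6, remains valid. ∎

**Proof of Proposition 10.** Take $M=192S$ and a random grid. For each level $j$, keep a hash table with room for $\lceil M/2^j\rceil$ entries. An entry holds a block number and the full rank of an earlier query in that block. The tables take $O(S)$ words.

A query examines the levels $1,2,\dots$ until it finds its block, say at level $k$, and sets $r$ to the stored rank. If it finds none, put $k=J+1$ and $r=0$. It runs the steps $k-1,\dots,1$ without hints and finishes with exponential search. It then inserts its answer at the levels below $k$, first emptying any of these tables that is full.

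The exponential search still has expected cost $O(1)$. Let $i$ be the highest level at which $\mathcal G_i$ fails, or $0$ if there is none. If $i<k$, the starting error is at most $d_k$, and the proof of Lemma 4 applies. If $i\ge k$, the starting error is at most $d_{i+1}$, by $\mathcal G_{i+1}$ or because $n\le d_{J+1}$. In both cases the final error is $O(d_{i+1})$.

Let $I$ be the total number of insertions, which does not depend on the keys. Charging each emptying to the insertions before it, the expected running time is $O(\mathbb E[I]+m+S)$.

Let $\lambda_t$ be $4/M$ times the number of insertions before query $t$. Then $\Lambda\le4I/M$. Suppose a block of level $j$ is inserted at queries $t_1<t_2<t_3$. Its table is emptied between $t_1$ and $t_2$, and again between $t_2$ and $t_3$. It fills completely between these two events, so $\lambda_{t_3}-\lambda_{t_1}\ge\theta_j$.

The queries to this block in $(t_1,t_3]$ therefore contribute at least one to $\Psi$. The first query to the block also contributes one. Hence $\Psi\ge I/2$. Since $12S\Lambda\le I/4$, Theorem 3 gives
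$$I/4\le\mathrm{OPT}_S(\sigma)+12S+\mathcal E+O(m).$$
Averaging over the grid completes the proof. ∎
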